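\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Tset}{\mathbb{T}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\mcp}{\mathcal{P}}
\numberwithin{equation}{section}

\begin{document}

\title{The Optimal Rate for Drift under Long Memory and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pure-jump models for the log price, long memory and heavy tails in the trading process slow the convergence of the average return to the long-term growth rate. We determine when this loss is unavoidable. We consider returns or durations that are noisy observations of an unknown function of a latent Gaussian process, whose Hurst index $H$ and smooth short-memory component are also unknown. If the function has Hermite rank one, the optimal error is of order $n^{H-1}$. If it has Hermite rank $q\geq2$, the sample mean has a non-Gaussian limit and an error of order $n^{-q(1-H)}$. We show that the mean can nevertheless be estimated with error $O_P(n^{-1/2+\eta})$ for every $\eta>0$, uniformly over the model and without knowledge of $q$. The estimator recovers the error of the sample mean from the way in which higher-order sample moments vary with their lags. Infinite-variance durations with a Pareto-type tail expansion leave both rates unchanged. Thus, in the long memory stochastic duration models considered here and apart from a boundary case, the average return attains the optimal rate exactly when the limit of the normalized log price is Gaussian. We also show that a linear drift added to a Hermite process of any order $q\geq 2$ is determined by a single path on a bounded interval.
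\end{abstract}

\section{Introduction}

The long-term growth rate of an asset price is usually estimated by the average return. Over a time span $n$, the error of this estimator is conventionally taken to be of order $n^{-1/2}$, and much of the evidence for an equity premium is assessed on that basis.

\citet{CHS} showed that a description of prices at the level of transactions can overturn this assessment. If every trade carries a small expected price change, the drift of the log price inherits the fluctuations of the number of trades. Intertrade durations appear to have long memory and may have heavy tails \citep{DHH}. The error of the average return is then of order $n^{\gamma-1}$ for some $\gamma\in(1/2,1)$, and its limit may be non-Gaussian. Cao, Hurvich and Soulier concluded that growth rates may be very hard to determine, and proposed a subsampling test that adapts to the slow rate. Their analysis concerns one estimator. It leaves open whether the data lack the information or the average fails to use it.

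The literature on long memory suggests the first answer. The best linear unbiased estimator has the same rate as the sample mean \citep{Aden,ST}. For Gaussian series, M-estimators are asymptotically equivalent to the sample mean \citep{Beran}. For Gaussian and linear models, likelihood theory gives the same rate again \citep{HTSC,TYZ}. For nonlinear functions of a Gaussian process, the sample mean obeys the non-central limit theorems of \citet{DM} and \citet{Taqqu}, and inference has been built on these limits by self-normalization and subsampling \citep{JMP,BTZ}. To our knowledge, the optimal rate in this last model has not been determined when the function is unknown.

We determine its exponent here. The table gives the outcome for the long memory stochastic duration (LMSD) model, in which the durations are $\epsilon_k\sigma(Y_k)$. The Gaussian sequence $Y$ has Hurst index $H$, the function $\sigma$ has Hermite rank $q$ with $q(1-H)<1/2$, and $\epsilon_k$ has tail index $\alpha$ (read $\alpha=2$ for light tails). The number $\eta>0$ is arbitrary.

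\begin{center}
\small
\begin{tabular}{llll}
\hline
 & Limit of the log price & Error of average return & Optimal error\\ \hline
$q=1$, $H>1/\alpha$ & fractional Brownian & $n^{H-1}$ & $n^{H-1}$\\
$q=1$, $H<1/\alpha$ & stable & $n^{1/\alpha-1}$ & $n^{H-1}$\\
$q\geq2$ & Hermite or stable & $n^{-q(1-H)}\vee n^{1/\alpha-1}$ & at most $n^{-1/2+\eta}$\\ \hline
\end{tabular}
\end{center}

Only the linear term of the Hermite expansion of $\sigma$ is a real obstacle. For example, if $H=0.95$, $q=2$ and the tails are light, the error of the average return is of order $n^{-0.1}$, while an error of order $n^{-0.49}$ is attainable. The estimator knows neither $\sigma$, nor $H$, nor the law of $\epsilon_k$. For Cox processes the same improvement can be obtained from calendar-time returns alone.

The closest earlier results that we know concern the Rosenblatt process. \citet{TV} found that its centered and normalized quadratic variation converges to a multiple of its own terminal value. \citet{CKM} estimated the drift of equations driven by this process from a bounded time interval, and deduced singularity of laws. In those papers the noise is a specified process of order two. Here the order is arbitrary and the model is infinite-dimensional. For independent heavy-tailed data, the idea of improving the sample mean by extrapolating the tail appears in \citet{Peng}.

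Several of our tools are classical. Lemma~\ref{lem:gauss} is a form of the Kibble--Slepian formula \citep{Slep}, and Lemma~\ref{lem:reduction} is a reduction principle in the tradition of \citet{Taqqu}. We use Richardson extrapolation, known in statistics as the generalized jackknife \citep{SGO}. Smoothness of the short-memory component plays the role that it has in bias-reduced estimation of the memory parameter \citep{AG}. Our use of multiple roots to suppress pilot errors is akin to higher-order orthogonality \citep{MSZ}. The effect of a level shift on the Hermite rank was studied by \citet{BT}. The new step is to build, from the observations alone, a differential operator that annihilates the unknown Hermite terms and preserves the mean.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:inference} states the main results. The estimator is constructed in Section~\ref{sec:extrapolation}. Section~\ref{sec:examples} treats LMSD durations, Cox processes and Hermite processes. Section~\ref{sec:discussion} discusses the implications and limitations of the results, and Section~\ref{sec:proofs} contains the proofs.

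\section{A Latent Factor Model for Returns and Durations}
\label{sec:model}

In the model of \citet{CHS}, the log price is
\begin{align}
\label{eq:price}
y(t)=\sum_{i=1}^2\sum_{k=1}^{N_i(t)}(\mu_i+e_{i,k})\;,
\end{align}
where $N_1,N_2$ are independent point processes with long-run intensities $\lambda_1,\lambda_2$. We have merged the efficient and microstructure shocks into $e_{i,k}$, and we assume that $\sum_{k\leq n}e_{i,k}=O_P(n^{1/2})$. The growth rate is $\mu^*=\lambda_1\mu_1+\lambda_2\mu_2$. Estimating it comes down to estimating the mean of the calendar-time returns, or the means of the durations. We use one framework for both.

Let either $\Tset=\Zset$ and $\pi$ be the point mass at $0$, or $\Tset=\Rset$ and $\pi$ be Lebesgue measure on $[0,1]$. Fix an integer $d\geq1$, a number $\delta\in(0,1/2)$ and positive constants $B_0,B_1,\dots$

\begin{assumption}
\label{hypo:latent}
The components of $Y=(Y_1,\dots,Y_d)$ are independent, measurable, centered stationary Gaussian processes on $\Tset$. Their covariance functions satisfy $B_0^{-1}\leq\rho_i(0)\leq B_0$. There are $D=2-2H\in(0,1)$ and coefficients $|b_{ij}|\leq B_j$ such that, for all integers $R\geq0$ and all $h\in\Tset$ with $h\geq1$,
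\begin{align}
\label{eq:cov}
\Big|h^D\rho_i(h)-1-\sum_{j=1}^Rb_{ij}h^{-j}\Big|\leq B_Rh^{-R-1}\;.
\end{align}
\end{assumption}

The leading constant $1$ only fixes the scale of the unobserved process. After rescaling, fractional Gaussian noise and all stationary, invertible long memory ARFIMA processes have such an expansion. Neither $D$ nor the $b_{ij}$ are known.

\begin{assumption}
\label{hypo:obs}
Given $Y$, the variables $X_k$, $k\in\Zset$, are independent, and the law of $X_k$ is a fixed function of $(Y(k-s))_{s\in\mathrm{supp}\,\pi}$. For some function $G$ with $\esp|G(Y(0))|^p\leq B_p$ for all integers $p\geq1$,
\[
\esp[X_k\mid Y]=\int G(Y(k-s))\,\pi(\rmd s)\;.
\]
In addition, one of the following holds.
\begin{enumerate}[(a)]
\item $\esp|X_k|^p\leq B_p$ for all integers $p\geq1$.
\item $\Tset=\Zset$ and $X_k=\epsilon_kG(Y(k))$, where $G\geq0$ and $\esp G(Y(0))\geq\delta$. The $\epsilon_k\geq0$ are i.i.d.\ with mean one and independent of $Y$. There are $\alpha\in[1+\delta,2]$ and $|b_j'|\leq B_j$ with $b_0'\geq\delta$ such that, for all $R\geq0$ and $x\geq1$,
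\[
\Big|x^\alpha\pr(\epsilon_k>x)-\sum_{j=0}^Rb_j'x^{-j}\Big|\leq B_Rx^{-R-1}\;.
\]
\end{enumerate}
\end{assumption}

No continuity or monotonicity of $G$ is required. Case (b) covers Pareto, Lomax and inverse gamma innovations. We observe $X_1,\dots,X_n$ and wish to estimate $\theta=\esp X_k$. Put
\[
m(c)=\esp\,G(Y(0)+c)\;,\qquad c\in\Rset^d\;.
\]
This function is entire and $m(0)=\theta$. Its derivatives at zero are, up to scaling, the Hermite coefficients of $G$. The Hermite rank $q$ is the order of the zero of $m-\theta$ at the origin. For smooth functions $A,B$ on $\Rset^d$, define $\Gamma_0(A,B)=AB$ and
\[
\Gamma_l(A,B)=\sum_{i_1,\dots,i_l=1}^d(\partial_{i_1}\cdots\partial_{i_l}A)\,(\partial_{i_1}\cdots\partial_{i_l}B)\;.
\]
Let $Q$ be the nonnegative definite matrix with entries $Q_{ij}=\Gamma_{q-1}(\partial_im,\partial_jm)(0)$.

\begin{assumption}
\label{hypo:rank}
$D\geq\delta$ and $qD\leq1-\delta$. If $q=1$, then $\tr Q\geq\delta$. If $q\geq2$, all eigenvalues of $Q$ are at least $\delta$.
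\end{assumption}

The condition $qD<1$ says that $G(Y)$ has long memory. When $d=1$ we have $Q=m^{(q)}(0)^2$, so any given model with $qD<1$ satisfies Assumption~\ref{hypo:rank} for some $\delta$. When $d\geq2$ and $q\geq2$, the assumption requires the leading Hermite term to depend on every direction in $\Rset^d$.

For a fixed choice of (a) or (b), we write $\mcp_q$ for the class of models of rank $q$ that satisfy the three assumptions. Only finitely many of these classes are nonempty.

\section{Statistical inference for the trend}
\label{sec:inference}

\subsection{The sample mean}

In case (a), the error of the sample mean is of exact order $n^{-qD/2}$, and its limit is Gaussian only if $q=1$ \citep{DM,Taqqu,Arc}. In case (b) a stable term of order $n^{1/\alpha-1}$ may dominate \citep{KS}.

When $q=1$ the order $n^{-D/2}$ cannot be improved, because the level of $Y$ cannot be located more precisely. This follows from a standard Gaussian shift argument, which needs a mild condition.

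\begin{assumption}
\label{hypo:spectral}
Either $\Tset=\Zset$ and the spectral densities of the $Y_i$ are bounded away from zero, or $\Tset=\Rset$ and each $Y_i$ is a multiple of a fractional Gaussian noise $B_H(t+1)-B_H(t)$.
\end{assumption}

Given a model $P$, let $P_c$ be the model in which the observations are generated in the same way from $Y+c$. Its link function is $G(\cdot+c)$ and its mean is $m(c)$.

\begin{theorem}
\label{theo:lower}
Let $P\in\mcp_1$ satisfy Assumption~\ref{hypo:spectral}, and put $c_n=n^{-D/2}\nabla m(0)$. After a relaxation of the constants $\delta$ and $B_j$, the class $\mcp_1$ contains $P_{c_n}$ for all large $n$. No estimator of the mean has error $o_P(n^{-D/2})$ under both $P$ and $P_{c_n}$. This remains true if the path that drives the observations ($Y$ or $Y+c_n$) is itself observed on $[0,n]$.
\end{theorem}

\subsection{A nonlinear estimator}

Our main result is that no comparable obstacle exists at higher ranks.

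\begin{theorem}
\label{theo:main}
For every $\eta>0$ there is an estimator $\hat\theta_n=\hat\theta_n(X_1,\dots,X_n)$, depending only on $d,\delta,\eta$ and on whether (a) or (b) is assumed, such that, uniformly over each class $\mcp_q$,
\begin{align}
\label{eq:main}
\hat\theta_n-\theta=
\begin{cases}
O_P(n^{H-1}) & \text{if } q=1\;,\\
O_P(n^{-1/2+\eta}) & \text{if } q\geq2\;.
\end{cases}
\end{align}
\end{theorem}

The exponent $1/2$ cannot be improved in general. Even with $Y$ observed, the location of additive Gaussian noise or the scale of Lomax innovations cannot be estimated with error $o_P(n^{-1/2})$.

Applying the theorem with $\eta/2$ shows that, for $q\geq2$, the interval $\hat\theta_n\pm n^{-1/2+\eta}$ has coverage tending to one uniformly. The corresponding test has size tending to zero and detects all departures larger than $2n^{-1/2+\eta}$.

The next result shows that neither the lower bound on $Q$ nor the control of the remainder in (\ref{eq:cov}) can simply be dropped.

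\begin{proposition}
\label{prop:sharp}
Consider case (a) with $d=1$, $\Tset=\Zset$, a given $D$, and sufficiently large constants $B_j$.
\begin{enumerate}[(i)]
\item If $Q\geq\delta$ is weakened to $Q>0$, no estimator has error $o_P(n^{-(2q-1)D/2})$ uniformly over the models of rank $q$.
\item If (\ref{eq:cov}) is weakened to $|\rho_1(h)|\leq B_0h^{-D}$ and $h^D\rho_1(h)\to1$, no estimator has error $o_P(n^{-D})$ uniformly over the models of rank two.
\end{enumerate}
\end{proposition}

\section{Extrapolation}
\label{sec:extrapolation}

A \emph{configuration} is a finite set $t$ of nonnegative integers. Its sample moment and its \emph{response} are
\[
M_n(t)=\frac1{\lfloor n/2\rfloor}\sum_{k=1}^{\lfloor n/2\rfloor}\prod_{j\in t}X_{k+j}\;,\qquad
F_t(c)=\esp\prod_{j\in t}\int G(Y(j-s)+c)\,\pi(\rmd s)\;.
\]
A \emph{filter} is a formal linear combination $f=\sum_tw_t[t]$ over a finite list of configurations. We put
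\[
M_n(f)=\sum_tw_tM_n(t)\;,\qquad F_f=\sum_tw_tF_t\;,\qquad \|f\|=\sum_t|w_t|\;.
\]
The \emph{span} of $f$ is the least integer $\ell\geq1$ such that all configurations in its list lie in $[0,\ell]$. The weights may depend on the data. The filter $f_0=[\{0\}]$ gives a sample mean and has response $m$. For $h$ larger than the span of $f$, define $f\vee_hg$ by bilinearity from $[t]\vee_h[t']=[t\cup(t'+h)]$.

The construction rests on two facts, made precise in Lemmas~\ref{lem:reduction} and~\ref{lem:expansion}. First, the long memory error of $M_n(f)$ is determined by the Taylor coefficients of $F_f$ at zero. It is therefore enough to find a filter whose response is, to high order, the constant $\theta$. Second, the coefficient of $h^{-lD}$ in the response of $f\vee_hg$ is $\Gamma_l(F_f,F_g)/l!$. By combining several lags $h$, we can thus apply $\Gamma_l$ to responses without knowing them.

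As an illustration, let $d=1$ and $m(c)=\theta+c^2$. Then $\Gamma_1(m,m)=4c^2$ and $\Gamma_1(\Gamma_1(m,m),m)=16c^2$. Subtracting one sixteenth of the corresponding third-order statistic from the sample mean leaves the response $\theta$. The general construction follows this pattern.

Fix the constants
\[
K=\lceil1/\delta\rceil\;,\qquad a=\delta^2/15\;,\qquad S=\lceil2/a\rceil\;.
\]
A small $\zeta\in(0,1)$, depending on $d,\delta,\eta$, is chosen in the proof. Put
\[
R=\lceil2/(\zeta\delta)\rceil\;,\qquad L=\lceil n^\zeta\rceil\;,\qquad v=\lceil n^{\delta/14}\rceil\;.
\]
If any step below is undefined, set $\hat\theta_n=0$.

\medskip\noindent\textit{Step 0: heavy tails, in case (b) only.}
Let $\bar X^{(T)}$ be the average of $X_k\wedge T$ over $k\leq\lfloor n/2\rfloor$. Let $\hat\alpha$ be the point of $[1+\delta,2]$ nearest to
\[
1+\log_2\frac{\bar X^{(2v)}-\bar X^{(v)}}{\bar X^{(4v)}-\bar X^{(2v)}}\;.
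\]
In all the sample moments below, replace $X_k$ by
\begin{align}
\label{eq:trunc}
\hat X_k=\sum_\nu\omega_\nu\,(X_k\wedge2^\nu L)\;,\qquad
\sum_\nu\omega_\nu z^\nu=\prod_{j=0}^R\Big(\frac{z-2^{1-\hat\alpha-j}}{1-2^{1-\hat\alpha-j}}\Big)^S\;.
\end{align}

\medskip\noindent\textit{Step 1: pilot estimates of $D$ and $q$.}
Let $M_n^\circ(t)$ be the sample moment computed from the observations centered at $M_n(f_0)$. Put
\[
C_2(h)=M_n^\circ(\{0,h\})\;,\qquad C_4(h)=M_n^\circ(\{0,v^2,h,h+v^2\})-C_2(v^2)^2\;.
\]
Set $\tilde D=\frac12\log_2\{C_4(v^3)/C_4(2v^3)\}$, and let $\hat q$ be the integer nearest to
\[
\tilde D^{-1}\log_2\{C_2(v^2)/C_2(2v^2)\}\;.
\]
If $\hat q=1$, set $\hat\theta_n=M_n(f_0)$ and stop. If $\hat q\geq2$, let $\hat D$ be the point of $[\delta,(1-\delta)/\hat q]$ nearest to $\tilde D$.

\medskip\noindent\textit{Step 2: an empirical version of $\Gamma_l$.}
For $1\leq l\leq\hat q$, define
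\[
p_l(z)=\sum_\nu p_{l,\nu}z^\nu=\prod_{\substack{0\leq l',j\leq R\\(l',j)\neq(l,0)}}
\Big(\frac{z-2^{-l'\hat D-j}}{2^{-l\hat D}-2^{-l'\hat D-j}}\Big)^S\;.
\]
If $\ell$ is the larger of the spans of $f$ and $g$, put
\begin{align}
\label{eq:gammahat}
\hat\Gamma_l(f,g)=l!\,(L\ell)^{l\hat D}\sum_\nu p_{l,\nu}\;f\vee_{2^\nu L\ell}\,g\;.
\end{align}
Define the filter $\hat U=\hat\Gamma_{\hat q-1}(f_0,f_0)$ and the operation $\hat\mcn f=\frac12\hat\Gamma_1(\hat U,f)$.

\medskip\noindent\textit{Step 3: an annihilating polynomial.}
Let $\kappa=(\kappa_1,\dots,\kappa_d)$ be the eigenvalues of $Q$. With $\beta$ ranging over multi-indices, put
\begin{align}
\label{eq:poly}
\Pi(z)=\prod_{1\leq|\beta|\leq K}\Big(1-\frac z{\beta\cdot\kappa}\Big)\;.
\end{align}
By symmetry, the coefficients of $\Pi$ are known rational functions of $s_j=\tr Q^j$, $1\leq j\leq d$, with common denominator $\prod_\beta\beta\cdot\kappa$. Let $\hat\Pi$ be obtained by substituting
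\[
\hat s_1=M_n(\hat\Gamma_{\hat q}(f_0,f_0))\;,\qquad
\hat s_j=2^{-j}M_n(\hat\Gamma_2(\hat U,\hat\mcn^{j-2}\hat U))\;,\quad2\leq j\leq d\;.
\]
Note that $\hat\Pi(0)=1$.

\medskip\noindent\textit{Step 4: the estimator.}
Put $f_{i+1}=\hat\Pi(\hat\mcn)f_i$ for $0\leq i<S$, meaning the linear combination of the filters $\hat\mcn^jf_i$ with the coefficients of $\hat\Pi$. The estimator is $\hat\theta_n=M_n(f_S)$.

\section{Examples}
\label{sec:examples}

\subsection{LMSD durations}

Let $N_i$ start at time $0$ with durations $\tau_{i,k}=\epsilon_{i,k}\sigma_i(Y_{i,k})$. Suppose that each duration sequence belongs to $\mcp_q$ with $d=1$. For simplicity, take the same $H$, $q$ and $\alpha$ for both, and let $\mu_1,\mu_2\neq0$. In case (a) put $\alpha=2$. By \citet{KS} and \citet[Proposition~2.1]{CHS}, the log price is normalized by $n^\gamma$, where
\[
\gamma=\max\{1-q(1-H),\,1/\alpha\}\;.
\]
The limit is a combination of Hermite processes of order $q$ when the first term is larger, and is stable when the second is larger.

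Suppose that we observe the time, the price change and the type $i$ of each transaction in $[0,n]$. Since $\lambda_i\geq1/B_1$, the first $\lfloor n/(2B_1)\rfloor$ transactions of each type are available with probability tending to one. Apply Theorem~\ref{theo:main} to their durations to obtain an estimator $\hat\theta^{(i)}$ of $1/\lambda_i$. Their average price change $\hat\mu_i$ has error $O_P(n^{-1/2})$. Hence
\[
\hat\mu^*=\hat\mu_1/\hat\theta^{(1)}+\hat\mu_2/\hat\theta^{(2)}
\]
estimates $\mu^*$ at the rates (\ref{eq:main}), whatever the value of $\alpha$.

Conversely, let $q=1$, let Assumption~\ref{hypo:spectral} hold, and let the shocks be independent of the durations. With probability tending to one, the record on $[0,n]$ involves at most $\lceil2\lambda_1n\rceil$ durations of $N_1$. Replacing $\sigma_1$ by $\sigma_1(\cdot+n^{H-1})$ gives a contiguous law for these durations, by (\ref{eq:KL}) below. It changes $\mu^*$ by an amount of exact order $n^{H-1}$, so this rate is optimal. For $\sigma_1(x)=\mathrm e^x$, the alternative differs only in the scale of the durations. For any $q$, if the shocks are i.i.d.\ Gaussian, changing $\mu_1$ by $n^{-1/2}$ shows in the same way that the exponent $1/2$ cannot be improved. This proves the table in the introduction.

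\subsection{Cox processes}

Let $N_i$ be a Cox process with intensity $\sigma_i(Y_i(t))$, where $Y_1,Y_2$ are independent fractional Gaussian noises with index $H$, scaled as in (\ref{eq:cov}). Assume that the shocks form two independent sequences of i.i.d.\ centered variables, independent of the point processes and their intensities. Assume also that the shocks and the variables $\sigma_i(Y_i(0))$ have all moments.

Given $Y$, the returns $X_k=y(k)-y(k-1)$ are independent compound Poisson variables. Assumption~\ref{hypo:obs}(a) therefore holds with $\Tset=\Rset$, $d=2$, $\theta=\mu^*$ and
\[
G(x_1,x_2)=\mu_1\sigma_1(x_1)+\mu_2\sigma_2(x_2)\;.
\]
Suppose that $\mu_1,\mu_2\neq0$ and that both functions $\sigma_i$ have Hermite rank $q$, with $qD<1$.

If $q=1$, as for the exponential intensity, the average return is rate optimal. By Theorem~\ref{theo:lower}, the full transaction record gives no better rate.

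If $q\geq2$, as for even functions, then $Q$ is diagonal with positive entries. Theorem~\ref{theo:main} gives an error $O_P(n^{-1/2+\eta})$ from the calendar-time returns alone. Neither transaction counts nor trade directions are needed.

\subsection{Hermite processes}

The method also applies to the limit processes themselves. Adding a linear drift to fractional Brownian motion on $[0,1]$ gives an equivalent law. At every higher order the opposite holds. For $q=2$, see \citet{CKM}.

\begin{proposition}
\label{prop:hermite}
Let $Z$ be a Hermite process of order $q\geq2$ and self-similarity index $\gamma\in(1/2,1)$. For every $\eta>0$, the drift $b$ can be estimated from $\{Z(k/n)+bk/n,\ k\leq n\}$ with error $O_P(n^{1/2-\gamma+\eta})$. In particular, the laws of $\{Z(t)+bt,\ 0\leq t\leq1\}$, $b\in\Rset$, are mutually singular.
\end{proposition}

\section{Discussion: Detecting an Equity Premium}
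\label{sec:discussion}

The concern raised by \citet{CHS} is justified when trading activity responds to a persistent latent factor at first order. A change in the level of that factor then changes the growth rate at first order, and no statistical method removes the resulting uncertainty. In the other regimes studied here, the slow rate reflects the choice of estimator. When $q\geq2$, the growth rate is a critical value of $m$. A critical value is unchanged by a translation of the argument, so it can be found without locating the level of the factor.

Our results have several limitations. A Hermite rank above one is a structural hypothesis, typically a symmetry, and it is not stable under small perturbations \citep{BT}. The estimator adapts to $q$ only because Assumption~\ref{hypo:rank} separates the classes $\mcp_q$. The construction identifies the optimal exponent, but its constants are very large, and we make no claim about its performance at realistic sample sizes. We do not treat autoregressive conditional duration models, or returns driven by factors with different Hurst indices.

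Two questions remain open. One is the exact order of the factor that we have bounded by $n^\eta$. The other is whether, when $Q$ may be arbitrarily small, the optimal exponent is $\min\{(2q-1)(1-H),1/2\}$, as Proposition~\ref{prop:sharp}(i) suggests.

\section{Proofs}
\label{sec:proofs}

Until the end of the proof of Theorem~\ref{theo:main}, all bounds are uniform over the classes $\mcp_q$. Constants may depend on $d,\delta,R$, the $B_j$ and the number of points in a configuration. For entire functions of $c$, the symbols $O$ and $O_P$ refer to the supremum over each fixed compact subset of $\mathbb C^d$. By Cauchy's inequalities, such bounds may be differentiated. We write $\|\cdot\|_2$ for the $L^2$ norm under the law of $Y(0)$.

\begin{lemma}
\label{lem:gauss}
Let $G_1,\dots,G_p\in L^2$ and $m_j(c)=\esp G_j(Y(0)+c)$. Let $Z_1,\dots,Z_p$ be jointly Gaussian, each distributed as $Y(0)$, with $\cov(Z_{j,i},Z_{k,i'})=r_{jki}1_{\{i=i'\}}$ for $j<k$. There is $r_0>0$, depending only on $p,d,B_0$, such that
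\[
\Phi(r;c_1,\dots,c_p)=\esp\prod_{j=1}^pG_j(Z_j+c_j)
\]
extends holomorphically to $\{\max|r_{jki}|<2r_0\}\times\mathbb C^{dp}$. The extension is $O(\prod_j\|G_j\|_2)$, uniformly in $r$. Moreover, with $\partial_{j,i}=\partial/\partial c_{j,i}$,
\begin{align}
\label{eq:heat}
\Phi(0;\cdot)=\prod_jm_j(c_j)\;,\qquad\frac{\partial\Phi}{\partial r_{jki}}=\partial_{j,i}\partial_{k,i}\Phi\;.
\end{align}
\end{lemma}

\begin{proof}
Let $\varphi_r$ be the joint density, so that $\Phi=\int\prod_jG_j(z_j)\,\varphi_r(z-c)\,\rmd z$. For small complex $r$ and bounded complex $c$, the ratio $\varphi_r(z-c)/\varphi_0(z)$ is holomorphic in $(r,c)$. Its modulus is at most $C\exp\{\sum_{j,i}z_{j,i}^2/(8\rho_i(0))\}$, which belongs to $L^2(\varphi_0)$. The Cauchy--Schwarz inequality gives the extension and the bound. The differential identity holds for $\varphi_r(z-c)$, as its Fourier transform shows, and so it holds for $\Phi$.
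\end{proof}

We shall use the lemma as follows. Split the points into two groups $I$ and $J$, with associated functions $\Phi_I$ and $\Phi_J$. Suppose that all $|r_{jki}|\leq r_0$, and that those between the groups are at most $x$. Taylor's formula and (\ref{eq:heat}) give, for every fixed $R'$,
\begin{align}
\label{eq:taylor}
\Phi=\sum_{l=0}^{R'}\frac1{l!}\Big(\sum_{j\in I,\,k\in J}\sum_{i=1}^dr_{jki}\,\partial_{j,i}\partial_{k,i}\Big)^l\Phi_I\Phi_J+O(x^{R'+1})\;.
\end{align}
Put $A(c)=\Phi_I(c,\dots,c)$ and $B(c)=\Phi_J(c,\dots,c)$. If $r_{jki}=x_i$ for all $j\in I$ and $k\in J$, the $l$th term at $c_1=\dots=c_p=c$ is
\begin{align}
\label{eq:equal}
\sum_{|\beta|=l}\frac{x_1^{\beta_1}\cdots x_d^{\beta_d}}{\beta!}\,\partial^\beta A(c)\,\partial^\beta B(c)\;.
\end{align}
When all $x_i$ equal $x$, this is $x^l\Gamma_l(A,B)/l!$.

From now on, configurations have a bounded number of points, and the distances between their points tend to infinity with $n$. All configurations in Section~\ref{sec:extrapolation} are of this kind. Lemma~\ref{lem:gauss} applies to them for large $n$, and in particular $F_t=O(1)$. We assume case (a) until further notice.

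Let $\He_\beta$ be the monic Hermite polynomials for the law of $Y(0)$, so that $\esp\,\He_\beta(Y(0)+c)=c^\beta$. Define the random linear functional
\[
\Lambda_nA=\sum_{|\beta|\leq K}\frac{\partial^\beta A(0)}{\beta!}\cdot\frac1{\lfloor n/2\rfloor}\sum_{k=1}^{\lfloor n/2\rfloor}\He_\beta(Y(k))\;.
\]
For $\beta\neq0$, the last average is centered and has variance $O(n^{-D})$. Hence
\begin{align}
\label{eq:crude}
\Lambda_nA=A(0)+O_P(n^{-D/2})\qquad\text{whenever }A=O_P(1)\;.
\end{align}

\begin{lemma}
\label{lem:reduction}
If $t\subset[0,\ell]$ with $1\leq\ell\leq n/2$, then $\esp|M_n(t)-\Lambda_nF_t|^2\leq C\ell/n$.
\end{lemma}

\begin{proof}
Put
\[
V_k=\prod_{j\in t}X_{k+j}\;,\qquad W_k=\sum_{|\beta|\leq K}\frac{\partial^\beta F_t(0)}{\beta!}\,\He_\beta(Y(k))\;.
\]
These sequences are jointly stationary and bounded in $L^2$. The variable $W_k$ is a function of $Y(k)$ whose mean under a shift $c$ is the Taylor polynomial of $F_t$ of order $K$.

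Let $h\geq C_0\ell$, with $C_0$ a large constant. By conditional independence, each of $\esp V_0V_h$, $\esp V_0W_h$, $\esp W_0V_h$ and $\esp W_0W_h$ is an average, with respect to a power of $\pi$, of functions $\Phi$ at $c=0$ for two groups of points. By (\ref{eq:cov}), every covariance between the groups in coordinate $i$ is $\rho_i(h)+O(\ell h^{-1-D})$. By (\ref{eq:taylor}) with $R'=K$ and (\ref{eq:equal}), each of the four expectations equals
\[
\sum_{|\beta|\leq K}\frac{\prod_i\rho_i(h)^{\beta_i}}{\beta!}\,(\partial^\beta F_t(0))^2+O(\ell h^{-1-D}+h^{-(K+1)D})\;.
\]
The main terms cancel in $\esp(V_0-W_0)(V_h-W_h)$. Since $D\geq\delta$ and $(K+1)D\geq1+\delta$, this expectation is $O(\ell h^{-1-\delta})$. For $0\leq h<C_0\ell$ it is $O(1)$. Summation over $h$ gives the result.
\end{proof}

\begin{lemma}
\label{lem:expansion}
Let $t,t'\subset[0,\ell]$ with $\ell\geq1$. There are entire functions $A_{l,j}=O(1)$, not depending on $h$, such that for all integers $h\geq L\ell$,
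\[
F_{t\cup(t'+h)}=\sum_{l,j=0}^RA_{l,j}\,h^{-lD}(\ell/h)^j+O(L^{-R\delta})\;,\qquad A_{l,0}=\frac{\Gamma_l(F_t,F_{t'})}{l!}\;.
\]
\end{lemma}

\begin{proof}
Fix the variables of integration with respect to $\pi$. Each covariance between the groups has the form $\rho_i(h+x)$, where $|x|\leq2\ell$ and $x$ does not depend on $h$. By (\ref{eq:cov}) and the binomial series,
\[
\rho_i(h+x)=h^{-D}\Big\{1+\sum_{j=1}^Rg_{ij}\,(\ell/h)^j+O(L^{-R-1})\Big\}\;,
\]
where the $g_{ij}$ are bounded and do not depend on $h$. Substitute this in (\ref{eq:taylor}) with $R'=R$, collect powers, and integrate. The discarded terms are $O(h^{-RD}+L^{-R})=O(L^{-R\delta})$. The terms with $j=0$ are those obtained by setting every covariance between the groups equal to $h^{-D}$. They are identified by (\ref{eq:equal}).
\end{proof}

\begin{lemma}
\label{lem:pilot}
$\pr(\hat q=q)\to1$ and $\tilde D-D=O_P(n^{-\delta^2/14})$.
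\end{lemma}

\begin{proof}
The configurations in Step 1 have span $O(v^3)$, and
\[
n^{-D/2}+(v^3/n)^{1/2}=O(v^{-7})\;.
\]
Apply Lemma~\ref{lem:reduction} and (\ref{eq:crude}) to these configurations and their subsets. This shows that $C_2$ and $C_4$ differ by $O_P(v^{-7})$ from
\[
c_2(h)=\cov(X_0,X_h)\;,\qquad c_4(h)=\cov(\tilde X_0\tilde X_{v^2},\tilde X_h\tilde X_{h+v^2})\;,
\]
where $\tilde X_k=X_k-\theta$.

Expand these two quantities in powers of the latent covariances, using Lemma~\ref{lem:gauss} with $G_j=G-\theta$. By (\ref{eq:heat}), the terms are indexed by multigraphs without loops on the two or four points. Each edge contributes a covariance. Each vertex contributes a derivative of $m-\theta$ at zero, of order equal to its degree. Only graphs with all degrees at least $q$ contribute, and the Taylor remainder is negligible if the expansion is taken to a large fixed order. For two points we obtain
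\[
c_2(h)=\frac{\tr Q}{q!}\,h^{-qD}\{1+O(h^{-D})\}\;.
\]

For $c_4(h)$ with $h\in\{v^3,2v^3\}$, let $e$ be the number of edges between the two pairs, and let $e_1,e_2$ be the numbers of edges within them. Graphs with $e=0$ cancel in the covariance. The degree condition gives $2e_i+e\geq2q$ for $i=1,2$, and the term is $O(v^{-D(3e+2e_1+2e_2)})$.

If $e=1$ or $e\geq3$, then $3e+2e_1+2e_2\geq4q+3$. If $e=2$, the same bound holds unless $e_1=e_2=q-1$, in which case the value is $4q+2$. By (\ref{eq:equal}), these leading graphs have total coefficient $\Gamma_2(U,U)(0)/\{2((q-1)!)^2\}$, where
\begin{align}
\label{eq:U}
U=\Gamma_{q-1}(m-\theta,m-\theta)\;,\qquad U(c)=c^\top Qc+O(|c|^3)\quad\text{as }c\to0\;.
\end{align}
The expansion in (\ref{eq:U}) holds because all derivatives of $m-\theta$ of order $q-1$ vanish at zero. Replacing the covariances by $v^{-2D}$ within pairs and by $h^{-D}$ between pairs causes a relative error $O(1/v)$. Therefore
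\[
c_4(h)=\frac{2\,\tr Q^2}{((q-1)!)^2}\,v^{-4(q-1)D}h^{-2D}\{1+O(v^{-D})\}\;.
\]

By Assumption~\ref{hypo:rank}, both leading constants are bounded below. At the lags used, $c_2$ and $c_4$ are thus at least a constant times $v^{-6}$. The two ratios in Step 1 are then $2^{2D}+O_P(v^{-\delta})$ and $2^{qD}+O_P(v^{-\delta})$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We first treat case (a), and work on the event $\hat q=q$. For $q=1$ the result follows from Lemma~\ref{lem:reduction} and (\ref{eq:crude}). Let $q\geq2$. Lemma~\ref{lem:pilot} gives
\begin{align}
\label{eq:Dhat}
|\hat D-D|\log n=O_P(n^{-a})\;.
\end{align}

\medskip\noindent\textit{Sizes of the filters.}
For $l\leq q$ and $(l',j)\neq(l,0)$ we have $|l'\hat D+j-l\hat D|\geq\delta$, because $\hat D\geq\delta$ and $q\hat D\leq1-\delta$. The coefficients $p_{l,\nu}$ are therefore bounded. The filter (\ref{eq:gammahat}) has span at most $CL\ell$ and norm at most $CL\ell\,\|f\|\,\|g\|$.

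Steps 2 to 4 apply this operation and form linear combinations a fixed number of times. That number depends on $d,K,S$, and not on $\zeta$ or $R$. By induction there is $w=w(d,\delta)\geq1$ such that all spans, all norms and all products $L\ell\,\|f\|\,\|g\|$ that occur are $O_P(L^w)$. For Step 4 this uses that the coefficients of $\hat\Pi$ are $O_P(1)$, which is proved below from Step 3 alone. The number of points in each configuration is also bounded in terms of $d$ and $\delta$.

Now choose $\zeta$ so that $2w\zeta\leq\min(\eta,1/4)$. This fixes $R$, which affects the constants but not $w$. Given $\hat q=q$, each filter has a deterministic list of configurations, of bounded length. Lemma~\ref{lem:reduction} can therefore be applied to each configuration in turn, although the weights are random. It gives
\begin{align}
\label{eq:noise}
M_n(f)=\Lambda_nF_f+O_P(L^{2w}n^{-1/2})
\end{align}
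for every filter $f$ in the construction.

\medskip\noindent\textit{The response of $\hat\Gamma_l$.}
Insert Lemma~\ref{lem:expansion} in (\ref{eq:gammahat}). The sum over $\nu$ multiplies the term of index $(l',j)$, evaluated at $h=L\ell$, by $p_l(2^{-l'D-j})$. If $(l',j)\neq(l,0)$, this factor is $O(|\hat D-D|^S)=O_P(n^{-2})$. The remainder $L^{-R\delta}$ is also at most $n^{-2}$. Since $L\ell\,\|f\|\,\|g\|=O_P(n)$, we obtain
\begin{align}
\label{eq:response}
F_{\hat\Gamma_l(f,g)}=\chi\,\Gamma_l(F_f,F_g)+O_P(n^{-1})\;.
\end{align}
Here $\chi=(L\ell)^{l(\hat D-D)}p_l(2^{-lD})$ does not depend on $c$, and $\chi=1+O_P(n^{-a})$ by (\ref{eq:Dhat}).

Since $q\geq2$, the function $U$ in (\ref{eq:U}) equals $\Gamma_{q-1}(m,m)$. This is where the rank matters: $U$ can be formed without knowing $\theta$. Define the differential operator
\[
\mcn A=\tfrac12\nabla U\cdot\nabla A\;.
\]
Two applications of (\ref{eq:response}) show that, if $F_f=O_P(1)$, then
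\begin{align}
\label{eq:N}
F_{\hat\mcn f}=\chi'\,\mcn F_f+O_P(n^{-1})
\end{align}
for a scalar $\chi'=1+O_P(n^{-a})$, which may change from one use to the next. In particular $F_{\hat\mcn f}=O_P(1)$, so (\ref{eq:N}) can be iterated.

\medskip\noindent\textit{The operator $\mcn$.}
This operator annihilates constants. By (\ref{eq:U}), its vector field is $Qc+O(|c|^2)$. In orthonormal coordinates that diagonalize $Q$,
\begin{align}
\label{eq:triangular}
\mcn c^\beta=(\beta\cdot\kappa)\,c^\beta+O(|c|^{|\beta|+1})\;.
\end{align}
Let $\mathcal J$ be the finite-dimensional space of power series without constant term, modulo terms of degree greater than $K$. By (\ref{eq:triangular}), $\mcn$ acts on $\mathcal J$ by a triangular matrix with diagonal entries $\beta\cdot\kappa$, $1\leq|\beta|\leq K$. Its entries are bounded because $m=O(1)$. The Cayley--Hamilton theorem gives
\begin{align}
\label{eq:CH}
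\Pi(\mcn)=0\quad\text{on }\mathcal J\;.
\end{align}

\medskip\noindent\textit{The polynomial $\hat\Pi$.}
The operators $\Gamma_l$ are invariant under orthogonal changes of coordinates. From (\ref{eq:U}) and (\ref{eq:triangular}), for $j\geq2$,
\[
\mcn^{j-2}U=\sum_i\kappa_i(2\kappa_i)^{j-2}c_i^2+O(|c|^3)\;.
\]
Thus $\Gamma_2(U,\mcn^{j-2}U)(0)=2^js_j$. Also $\Gamma_q(m,m)(0)=s_1$. Equations (\ref{eq:crude}) and (\ref{eq:noise})--(\ref{eq:N}) now give $\hat s_j=s_j+O_P(n^{-a})$. The $\kappa_i$ are bounded above and are at least $\delta$. Consequently $\hat\Pi=\Pi+O_P(n^{-a})$, coefficient by coefficient.

\medskip\noindent\textit{Conclusion in case (a).}
By (\ref{eq:N}),
\[
F_{f_{i+1}}=\Pi_i(\mcn)F_{f_i}+O_P(n^{-1})\;,
\]
where the $\Pi_i$ are random polynomials with $\Pi_i(0)=1$ and $\Pi_i=\Pi+O_P(n^{-a})$. Since $F_{f_0}=m$ and $\mcn$ annihilates constants,
\[
F_{f_S}=\theta+\Pi_{S-1}(\mcn)\cdots\Pi_0(\mcn)(m-\theta)+O_P(n^{-1})\;.
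\]
By (\ref{eq:CH}), each $\Pi_i(\mcn)$ has norm $O_P(n^{-a})$ on $\mathcal J$. Their product has norm $O_P(n^{-aS})=O_P(n^{-2})$. All Taylor coefficients of $F_{f_S}-\theta$ up to order $K$ are therefore $O_P(n^{-1})$, and so $\Lambda_nF_{f_S}=\theta+O_P(n^{-1})$. Finally, (\ref{eq:noise}) gives
\[
\hat\theta_n-\theta=O_P(L^{2w}n^{-1/2})=O_P(n^{-1/2+\eta})\;.
\]

\medskip\noindent\textit{Case (b).}
Integrating the tail expansion gives
\[
\esp(\epsilon_k-x)_+=\sum_{j=0}^R\frac{b_j'\,x^{1-\alpha-j}}{\alpha+j-1}+O(x^{-\alpha-R})\;.
\]
This holds for all $x>0$, the bound being trivial for $x<1$. Let $G_T(Y(k))=\esp[X_k\wedge T\mid Y]$. Then $0\leq G_T\leq G$ and, in the norm $\|\cdot\|_2$,
\begin{align}
\label{eq:GT}
G_T=G-\sum_{j=0}^R\frac{b_j'\,G^{\alpha+j}}{\alpha+j-1}\,T^{1-\alpha-j}+O(T^{-\alpha-R})\;.
\end{align}

The proof of Lemma~\ref{lem:reduction} applies to a product of $p$ truncated variables, with possibly different deterministic levels at most $T$, where $T\geq1$. The only change is that the terms with $h<C_0\ell$ are now $O(T^{2p})$. The bound in that lemma becomes $CT^{2p}\ell/n$.

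In particular, $\bar X^{(T)}=\esp G_T(Y(0))+O_P(v^{-7})$ for $T\in\{v,2v,4v\}$. Jensen's inequality gives $\esp G(Y(0))^\alpha\geq\delta^2$. By (\ref{eq:GT}), the ratio in Step 0 is then $2^{\alpha-1}+O_P(1/v)$, so that $\hat\alpha-\alpha=O_P(n^{-a})$.

The weights $\omega_\nu$ in (\ref{eq:trunc}) are bounded and sum to one. Their generating polynomial is $O_P(n^{-aS})$ at each point $2^{1-\alpha-j}$, $0\leq j\leq R$. By (\ref{eq:GT}), the function $\hat G=\sum_\nu\omega_\nu G_{2^\nu L}$ satisfies $\|\hat G-G\|_2=O_P(n^{-2})$.

Now expand a product of $p$ variables $\hat X_{k+j}$ multilinearly, apply the truncated version of Lemma~\ref{lem:reduction} to each term, and recombine. The resulting response is that of $\hat G$. By the bound in Lemma~\ref{lem:gauss}, it differs from $F_t$ by $O_P(n^{-2})$. The sample moments of $\hat X$ therefore satisfy
\[
M_n(t)=\Lambda_nF_t+O_P(L^p\sqrt{\ell/n})\;.
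\]
Apart from the factor $L^p$, this is the only property of the sample moments used in case (a). Since $p$ is bounded independently of $\zeta$, a smaller choice of $\zeta$ absorbs the factor in (\ref{eq:noise}). It also ensures that $L^4(v^3/n)^{1/2}=O(v^{-7})$ in Lemma~\ref{lem:pilot}, and that $Ln^{-1/2}=O(n^{-D/2})$ when $q=1$. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
First let $\Tset=\Zset$. By (\ref{eq:cov}), $\rho_i$ differs by a summable sequence from the covariance of a rescaled fractional Gaussian noise. Its spectral density is therefore $C|\lambda|^{D-1}+O(1)$. By Assumption~\ref{hypo:spectral}, it is at least a positive multiple of $|\lambda|^{D-1}$ on $[-\pi,\pi]$.

Let $\phi$ be a finitely supported sequence. By the Cameron--Martin theorem and the inequality $|\lambda|^{1-D}\leq n^{D-1}+n^{1+D}\lambda^2$, the Kullback--Leibler divergence of $Y_i+\phi$ from $Y_i$ is at most
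\begin{align}
\label{eq:CM}
C\int_{-\pi}^{\pi}|\hat\phi(\lambda)|^2|\lambda|^{1-D}\rmd\lambda
\leq C'n^{D-1}\sum_k\phi(k)^2+C'n^{1+D}\sum_k(\phi(k+1)-\phi(k))^2\;.
\end{align}
Let $\psi$ be smooth, compactly supported and equal to one on $[0,2]$. For $\phi(k)=x\psi(k/n)$, the right-hand side is $O(x^2n^D)$.

If $\Tset=\Rset$, the spectral density is a multiple of $|\lambda|^{D-3}|\mathrm e^{\mathrm i\lambda}-1|^2$. Take $\phi(t)=x\int_t^{t+1}\psi(s/n)\,\rmd s$, which equals $x$ on $[0,n]$. The divergence is then a multiple of
\[
x^2\int|n\hat\psi(n\lambda)|^2|\lambda|^{1-D}\rmd\lambda=O(x^2n^D)\;.
\]
In both cases, for the restrictions to $[0,n]$,
\begin{align}
\label{eq:KL}
\mathrm{KL}(Y+c\,\|\,Y)\leq C|c|^2n^D\;.
\end{align}

Bounded divergence implies contiguity, and this is inherited by the observations. Thus $P_{c_n}$ is contiguous to $P$ on $[0,n]$. An estimator equal to $m(0)+o_P(n^{-D/2})$ under $P$ has the same property under $P_{c_n}$. But
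\[
m(c_n)-m(0)\sim|\nabla m(0)|^2n^{-D/2}\;,
\]
so its error under $P_{c_n}$ is not $o_P(n^{-D/2})$.

Finally, by (\ref{eq:KL}) with $n=1$, the Gaussian likelihood ratio on $[0,1]$ has a bounded second moment for $|c|\leq1$. The Cauchy--Schwarz inequality gives uniform moment bounds for the models $P_c$. The lower bounds involving $m(c)$ and $\nabla m(c)$ persist near zero by continuity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $Y$ be a rescaled fractional Gaussian noise on $\Zset$, let $X_k=G(Y(k))$, and put $x=n^{-D/2}$.

(i) Take for $G$ the polynomial for which $m(0)=0$ and $m'(c)=c^{q-1}(x-c)^{q-1}$. Its coefficients are bounded in $n$. Both $G$ and $G(\cdot+x)$ have Hermite rank $q$. The two models are contiguous by (\ref{eq:KL}), and their means differ by
\[
x^{2q-1}\int_0^1s^{q-1}(1-s)^{q-1}\rmd s\;.
\]

(ii) Take $G(y)=y^2$. Let $W$ be an independent centered stationary Gaussian process on $\Rset$ with unit variance and a smooth covariance supported in $[-1,1]$. The sequence $Y'(k)=Y(k)+xW(k/n)$ satisfies the weakened assumption. Replacing $Y$ by $Y'$ increases the mean by $n^{-D}$. Apply (\ref{eq:CM}) conditionally on $W$, with $\phi(k)=x\psi(k/n)W(k/n)$. The expectation of the bound is $O(1)$. By convexity of the divergence, $Y'$ is contiguous to $Y$ on $[0,n]$.

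In each case the conclusion follows as in Theorem~\ref{theo:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hermite}]
Put $D=2(1-\gamma)/q$, so that $qD<1$. Let $\xi$ be the generalized Gaussian process with covariance $|h|^{-D}$. Up to a constant factor, $Z(t)$ is the integral over $[0,t]$ of the $q$th Wick power of $\xi$ \citep{Major}. For $|\theta|\leq1$, put
\[
X_k=\theta+Z(k)-Z(k-1)\;,\qquad Y(k)=\int_{k-1}^k\xi(s)\,\rmd s\;.
\]
All moments of $X_k$ are finite.

Consider a product of variables $X_k$ and $\He_\beta(Y(k))$ at separated sites. By the diagram formula for multiple Wiener--It\^o integrals \citep{Major}, its expectation is an average over the corresponding unit intervals of
\[
\exp\Big(\sum_{j<k}r_{jk}\partial_j\partial_k\Big)\prod_jm_j(c_j)
\]
at $c=0$. Here $m_j(c)=\theta+c^q$ for a factor $X$, and $m_j(c)=c^\beta$ for a factor $\He_\beta(Y)$. The $r_{jk}$ are the covariances between the corresponding values of $\xi$ or $Y$.

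The displayed expression is a polynomial in $(r,c)$ that satisfies (\ref{eq:heat}). Use it in place of $\Phi$, and to define $F_t$. At distance $h$, the covariance of $\xi$ is exactly $h^{-D}$, and covariances involving $Y$ are $h^{-D}+O(h^{-1-D})$. The proofs of Lemmas~\ref{lem:reduction}--\ref{lem:pilot} and of Theorem~\ref{theo:main} therefore apply, with $d=1$, $Q=(q!)^2$ and a small enough $\delta$. They give $\hat\theta_n-\theta=O_P(n^{-1/2+\eta})$, uniformly in $|\theta|\leq1$.

By self-similarity, the observed increments multiplied by $n^\gamma$ have the law of $(X_k)_{k\leq n}$ with $\theta=bn^{\gamma-1}$. Hence $n^{1-\gamma}\hat\theta_n=b+O_P(n^{1/2-\gamma+\eta})$. For $\eta<\gamma-1/2$ this estimator is consistent. Given two values of $b$, a subsequence converges almost surely under both laws, to different limits. The two laws are therefore singular.
\end{proof}

\begin{thebibliography}{99}
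\small

\bibitem[Adenstedt(1974)]{Aden} Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} 2, 1095--1107.

\bibitem[Andrews and Guggenberger(2003)]{AG} Andrews, D. W. K. and Guggenberger, P. (2003). A bias-reduced log-periodogram regression estimator for the long-memory parameter. \emph{Econometrica} 71, 675--712.

\bibitem[Arcones(1994)]{Arc} Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. \emph{Ann. Probab.} 22, 2242--2274.

\bibitem[Bai and Taqqu(2018)]{BT} Bai, S. and Taqqu, M. S. (2018). How the instability of ranks under long memory affects large-sample inference. \emph{Statist. Sci.} 33, 96--116.

\bibitem[Bai et al.(2016)]{BTZ} Bai, S., Taqqu, M. S. and Zhang, T. (2016). A unified approach to self-normalized block sampling. \emph{Stochastic Process. Appl.} 126, 2465--2493.

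\bibitem[Beran(1991)]{Beran} Beran, J. (1991). M estimators of location for Gaussian and related processes with slowly decaying serial correlations. \emph{J. Amer. Statist. Assoc.} 86, 704--708.

\bibitem[Cao et al.(2012)]{CHS} Cao, W., Hurvich, C. and Soulier, P. (2012). Drift in transaction-level asset price models. arXiv:1211.5372.

\bibitem[\v{C}oupek et al.(2025)]{CKM} \v{C}oupek, P., K\v{r}\'{\i}\v{z}, P. and Maslowski, B. (2025). Parameter estimation and singularity of laws on the path space for SDEs driven by Rosenblatt processes. \emph{Stochastic Process. Appl.} 179.

\bibitem[Deo et al.(2010)]{DHH} Deo, R., Hsieh, M. and Hurvich, C. M. (2010). Long memory in intertrade durations, counts and realized volatility of NYSE stocks. \emph{J. Statist. Plann. Inference} 140, 3715--3733.

\bibitem[Dobrushin and Major(1979)]{DM} Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \emph{Z. Wahrsch. Verw. Gebiete} 50, 27--52.

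\bibitem[Hallin et al.(1999)]{HTSC} Hallin, M., Taniguchi, M., Serroukh, A. and Choy, K. (1999). Local asymptotic normality for regression models with long-memory disturbance. \emph{Ann. Statist.} 27, 2054--2080.

\bibitem[Jach et al.(2012)]{JMP} Jach, A., McElroy, T. and Politis, D. N. (2012). Subsampling inference for the mean of heavy-tailed long-memory time series. \emph{J. Time Series Anal.} 33, 96--111.

\bibitem[Kulik and Soulier(2012)]{KS} Kulik, R. and Soulier, P. (2012). Limit theorems for long-memory stochastic volatility models with infinite variance: partial sums and sample covariances. \emph{Adv. Appl. Probab.} 44, 1113--1141.

\bibitem[Mackey et al.(2018)]{MSZ} Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. 35th International Conference on Machine Learning}.

\bibitem[Major(1981)]{Major} Major, P. (1981). \emph{Multiple Wiener--It\^o Integrals}. Lecture Notes in Mathematics 849, Springer.

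\bibitem[Peng(2001)]{Peng} Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.} 52, 255--264.

\bibitem[Samarov and Taqqu(1988)]{ST} Samarov, A. and Taqqu, M. S. (1988). On the efficiency of the sample mean in long-memory noise. \emph{J. Time Series Anal.} 9, 191--200.

\bibitem[Schucany et al.(1971)]{SGO} Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.

\bibitem[Slepian(1972)]{Slep} Slepian, D. (1972). On the symmetrized Kronecker power of a matrix and extensions of Mehler's formula for Hermite polynomials. \emph{SIAM J. Math. Anal.} 3, 606--616.

\bibitem[Takabatake et al.(2025)]{TYZ} Takabatake, T., Yu, J. and Zhang, C. (2025). Optimal estimation for general Gaussian processes. arXiv:2509.04987.

\bibitem[Taqqu(1979)]{Taqqu} Taqqu, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \emph{Z. Wahrsch. Verw. Gebiete} 50, 53--83.

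\bibitem[Tudor and Viens(2009)]{TV} Tudor, C. A. and Viens, F. G. (2009). Variations and estimators for self-similarity parameters via Malliavin calculus. \emph{Ann. Probab.} 37, 2093--2134.

\end{thebibliography}

\end{document}
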